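# The Saving from Embedded Ridge Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedded ridge approximation emulates a quantity of interest (qoi) by fitting a ridge function at each point of an underlying field and integrating the fits. We ask how many model evaluations this can save over the best method that sees only the qoi. We take $d$ Gaussian inputs, bounded Lipschitz ridge profiles that depend non-degenerately on $r$ variables, and ridge subspaces that are Lipschitz over a $K$-dimensional domain. Put $\theta=2K/(K+2)$. Up to logarithmic factors, $d+\varepsilon^{-r}$ evaluations of the field are necessary and sufficient for error $\varepsilon$ in $L^p$, $0<p\le2$. A method that sees only the qoi needs $d\varepsilon^{-\theta}+\varepsilon^{-1-\theta/2}+\varepsilon^{-r}$ evaluations, even if it is adaptive and randomised and its data are exact. We match this bound for $p\le\theta$, and for all $p\le2$ when $d\ge\varepsilon^{-2}$ or $r\ge2+\theta$. In these cases the largest saving is a factor $\varepsilon^{-\theta}$. The lower bound uses a small perturbation of the field that limits each exact evaluation of the qoi to logarithmically many bits.

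## 1 Introduction

A flow solver that reports the lift of an airfoil has first computed the pressure over its whole surface. A structural solver that reports a displacement also has the strain field at hand. When an emulator is built from repeated runs of such a solver, one may keep these fields or record only the qoi.

Wong, Seshadri, Parks and Girolami [1] make the case for keeping them. They model the field at a location $s$ as a ridge function of the inputs $x\in\mathbb R^d$, and the qoi as its weighted integral:
$$
f(x,s)=g_s(W_s^Tx),\qquad h(x)=\int\omega(s)f(x,s)\,ds. \tag{1}
$$
Here $W_s\in\mathbb R^{d\times r}$ has orthonormal columns. In their experiments, fitting the nodal ridge functions takes fewer runs than fitting $h$ directly. They also observe that neighbouring nodes have similar ridge subspaces, and use this to reduce storage. The approach is applied to whole flowfields in [2].

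How large can the saving be? Theorem 2.1 of [1] has a sample size that depends on $r$ rather than $d$, but it takes the accuracy of the nodal directions as a hypothesis. It also places no limit on what a direct method can do. An answer needs lower bounds for both kinds of data.

Several lines of work bear on the question. Recovery of a single ridge function from point values is studied by Fornasier et al. [3] and Tyagi and Cevher [4], under non-degeneracy conditions on the profile. Mayer et al. [5] give lower bounds in the uniform norm. For mixtures of ridge functions, Bach [6] gives statistical upper bounds, and Klusowski and Barron [7] give lower bounds that rely on observation noise. Voigtlaender [8] determines noiseless sampling rates for Barron spaces, including randomised methods, with constants whose dependence on $d$ is not tracked. The exponent $2K/(K+2)$ is known from the entropy and sparse approximation of the convex hull of a *given* $K$-dimensional family of functions [9, 10, 11]. In (1) the family is unknown, and locating it in $\mathbb R^d$ is part of the cost. We know of no earlier lower bound that separates the two kinds of data in (1).

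In this paper we show that, with field data, one pays for $d$ unknown coordinates once. With the qoi alone, one pays for them $\varepsilon^{-2K/(K+2)}$ times. The main difficulty is that an exact real value can carry arbitrarily many bits, so counting distinguishable qois does not by itself bound the number of evaluations. We overcome this by placing, inside an admissible field, a fixed set of weak oscillations that acts as noise against every adaptive design.

Section 2 describes the model and determines the cost with field data. Section 3 treats direct methods, and Section 4 compares the two. The proofs of the theorems are in the appendices.

*Notation.* The input measure is $\rho=N(0,I_d)$, and $\|F\|_p=(\mathbb E_\rho|F|^p)^{1/p}$. For a matrix, $\|\cdot\|$ is the spectral norm. Positive constants $c,C$ depend only on the fixed parameters $r,K,p,\kappa$ of Section 2. We write $A\lesssim B$ for $A\le CB\log^C(d/\varepsilon)$, and $A\asymp B$ if this holds in both directions. The theorems assume $d\ge C$ and $0<\varepsilon\le c$.

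## 2 Embedded and direct approximation

Consider a measurable field (1) with $s\in[0,1]^K$ and a known weight satisfying $\int|\omega|\le1$. Put $P_s=W_sW_s^T$. The field is *admissible* if, for all $s,s'$:

- **(A1)** $|g_s|\le1$ and $g_s$ is 1-Lipschitz;
- **(A2)** $\|P_s-P_{s'}\|\le|s-s'|$;
- **(A3)** $\mathbb E|f(x+a,s)-f(x,s)|\ge\kappa$ for every unit vector $a\in\operatorname{ran}(W_s)$.

Assumption (A2) expresses the similarity of neighbouring nodes in the subspace distance used in [1]. Assumption (A3) says that each ridge direction has a visible effect. We fix $0<\kappa\le\kappa_0(r)$, with $\kappa_0$ from Lemma B.1, and an error exponent $0<p\le2$.

**Definition 2.1 (Evaluation counts).** A method chooses up to $M$ points $x_m\in\mathbb R^d$, adaptively and possibly at random, and returns a function $\widehat h$. An *embedded* method observes $f(x_m,\cdot)$. A *direct* method observes $h(x_m)$. All observations are exact. We denote by $M_{\rm emb}$ and $M_{\rm dir}$ the least $M$ for which a method of the respective kind achieves $\|h-\widehat h\|_p\le\varepsilon$ with probability at least $3/4$, for every weight and admissible field.

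### 2.1 Algorithm for embedded approximation

As in [1], all nodes share one design, and directions are estimated before profiles. A *fit* to $M$ values from a class will mean the first member of a fixed countable subset, dense under locally uniform convergence, that matches each value with error below $1/M$. This convention makes all selections measurable.

> **Algorithm 1.** Embedded approximation.
>
> 1. Evaluate the field at $C(d+\varepsilon^{-r})\log^C(d/\varepsilon)$ independent draws from $\rho$.
> 2. At each $s$, fit a ridge function satisfying (A1). Keep only its projector $\widehat P_s$.
> 3. Set $R=C\sqrt{\log(1/\varepsilon)}$. Evaluate the field at $C(R/\varepsilon)^r\log(1/\varepsilon)$ new points $y_m\sim N(0,R^2I_d)$.
> 4. Let $\widehat f(x,s)=f(y_m,s)$, where $m$ minimises $|\widehat P_s(x-y_m)|$. Return $\widehat h=\int\omega\widehat f\,ds$.

**Theorem 2.1.** *Under (A1)–(A3), for every $0<p\le2$,*
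$$
M_{\rm emb}\asymp d+\varepsilon^{-r}.
$$

*Proof.* See Appendix B. ∎

The cost of the directions is thus linear in $d$, and it is paid once for the whole field. The upper bound does not use (A2).

## 3 Approximation without the field: Direct methods

Define
$$
\theta=\frac{2K}{K+2},\qquad H_\vartheta(\varepsilon)=d\,\varepsilon^{-\vartheta}+\varepsilon^{-1-\vartheta/2}+\varepsilon^{-r}.
$$

### 3.1 A lower bound on the number of evaluations

The exponent $\theta$ arises as follows. Divide the domain into $n^K$ cells. In each cell, (A2) leaves room to tilt the ridge subspace by about $1/n$ in an arbitrary direction. If the profiles oscillate on the scale $1/n$, the effects of different tilts on $h$ are nearly orthogonal. Their total size is about $n^{-1-K/2}$, which equals $\varepsilon$ when $n^K=\varepsilon^{-\theta}$. The next theorem shows that a direct method must pay for each of these tilts separately.

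**Theorem 3.1.** *Under (A1)–(A3), for every $0<p\le2$,*
$$
M_{\rm dir}\gtrsim H_\theta(\varepsilon).
$$
*This holds already for $\omega\equiv1$ and fields satisfying $\|f(\cdot,s)-f(\cdot,s')\|_2\le C|s-s'|$.*

*Proof.* See Appendix C. ∎

### 3.2 Algorithms for direct approximation

For $p\le\theta$ it suffices to fit a qoi of the form (1) on a random design. For larger $p$, errors on rare sets of inputs carry more weight, and we first reduce the dimension. Algorithm 2 builds an active subspace in the sense of Constantine et al. [12]. It pays for a full gradient only after a two-point test indicates that the gradient has a new component.

> **Algorithm 2.** Direct approximation with selected gradients.
>
> 1. Draw a finite-difference step as in Lemma D.1. Set $R=C\sqrt{\log(1/\varepsilon)}$ and start with the projector $\Pi=0$.
> 2. Draw $x,z\sim\rho$. Estimate the derivative at $x$ along $(I-\Pi)z$ from two evaluations.
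> 3. If the estimate exceeds $6R\varepsilon$ in modulus, record a *hit*: estimate the gradient at $x$ from $d$ more evaluations and add it to $\operatorname{ran}(\Pi)$.
> 4. Repeat steps 2–3 until there are $C\varepsilon^{-2}\log(1/\varepsilon)$ consecutive trials without a hit, or $C\varepsilon^{-\theta}\log(1/\varepsilon)$ hits in all.
> 5. Enlarge $\Pi$ to rank $r$ if necessary and draw $y\sim\rho$. On a Gaussian design in $\operatorname{ran}(\Pi)$, fit $h(\Pi x+(I-\Pi)y)$ by the qoi of a field satisfying (A1).

**Theorem 3.2.** *Under (A1) and (A2):*

1. *$M_{\rm dir}\lesssim H_\theta(\varepsilon)$ for $0<p\le\theta$, using independent draws from $\rho$;*
2. *$M_{\rm dir}\lesssim H_\theta(\varepsilon)+\varepsilon^{-2-\theta}$ for $0<p\le2$.*

*Proof.* See Appendix D. ∎

Theorem 3.1 is therefore sharp if $p\le\theta$, which includes the mean absolute error when $K\ge2$. It is also sharp for the root mean squared error if $d\ge\varepsilon^{-2}$ or $r\ge2+\theta$. The coefficient $\varepsilon^{-\theta}$ of $d$ is the same in the upper and lower bounds in every case.

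## 4 Comparison and examples

Dividing the bounds above gives the following.

**Corollary 4.1.** *Assume (A1)–(A3) and $0<p\le2$.*

1. *If $d\ge\varepsilon^{-r}$, then $M_{\rm dir}/M_{\rm emb}\gtrsim\varepsilon^{-\theta}$.*
2. *If $p\le\theta$, or $r\ge2$, or $d\ge\varepsilon^{-2}$, then $M_{\rm dir}/M_{\rm emb}\lesssim\varepsilon^{-\theta}$.*
3. *Suppose that $r\ge2$ and $p\le\theta$, or that $r\ge2+\theta$. If $d\le\varepsilon^{\theta-r}$, then $M_{\rm dir}/M_{\rm emb}\asymp1$.*

Parts 2 and 3 remain true without (A3), since dropping it can only increase $M_{\rm emb}$.

The airfoil study in [1] uses one direction per node. For $r=1$ the embedded count is $d+\varepsilon^{-1}$. The table gives the direct count and the saving, up to logarithms. Its entries are sharp for $p\le\theta$ and are lower bounds for all $p\le2$.

| Domain | $\theta$ | Direct count | Saving, $d$ fixed | Saving, $d\ge1/\varepsilon$ |
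|---|---|---|---|---|
| Curve | $2/3$ | $d\varepsilon^{-2/3}+\varepsilon^{-4/3}$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-2/3}$ |
| Surface | $1$ | $d\varepsilon^{-1}+\varepsilon^{-3/2}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| Volume | $6/5$ | $d\varepsilon^{-6/5}+\varepsilon^{-8/5}$ | $\varepsilon^{-3/5}$ | $\varepsilon^{-6/5}$ |

## 5 Conclusions

In the model studied here, field data give a polynomial worst-case saving over every direct method once $d\ge\varepsilon^{-r}$. Apart from logarithms, the saving levels off at $\varepsilon^{-2K/(K+2)}$ as $d$ grows. The similarity of neighbouring ridges, which makes the field cheap to store, also limits how much is gained by observing it.

For $\theta<p\le2$, when both $r<2+\theta$ and $d<\varepsilon^{-2}$, our bounds on $M_{\rm dir}$ differ by the additive term $\varepsilon^{-2-\theta}$. We have not closed this gap. The lower bounds allow dense ridge directions, and Theorem 3.1 concerns the exact spatial integral rather than a fixed coarse mesh. We count evaluations only and do not claim that the fits can be computed efficiently.

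## Appendix A. Fits on a random design

Let $\mathcal C_0$ be the set of ridge functions satisfying (A1). For the given weight, let $\mathcal C_\theta$ be the set of qois of fields satisfying (A1) and (A2), and $\mathcal C_2$ the set of those satisfying (A1) alone. In this appendix $d\ge r$ is arbitrary, and $\lesssim$ hides powers of $\log M$.

**Lemma A.1.** *Let $\vartheta\in\{0,\theta,2\}$ and draw $M\ge2$ points independently from $\rho$. With probability at least $1-1/M$, all $F,F'\in\mathcal C_\vartheta$ that differ by less than $1/M$ at each point satisfy*
$$
\rho(|F-F'|>t)\lesssim H_\vartheta(t)/M,\qquad 0<t\le1.
$$

The proof combines Maurey's sampling argument, applied scale by scale as in [13], with the double-sample argument of Vapnik and Chervonenkis [14].

*Proof.* The claim is trivial if $M<d$ or $t\le6/M$. Otherwise draw $2M$ points and define the seminorm
$$
\|F\|_*=\max_{|I|=d}\Big(\frac1d\sum_{m\in I}F(x_m)^2\Big)^{1/2}.
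$$
If $\|F\|_*\le t$, then $|F(x_m)|>t$ for fewer than $d$ indices.

A standard Gaussian $d\times d$ matrix has norm above $2\sqrt d+\tau$ with probability at most $e^{-\tau^2/2}$. Put $R=2+\sqrt{6\log 2M}$. A union bound over $I$ shows that, outside an event of probability $(2M)^{-2}$, we have $\|a^Tx\|_*\le R$ for all unit $a$. Then
$$
|x_m|\le\sqrt d\,R,\qquad \big\|\,|Ax|\,\big\|_*\le\sqrt r\,R\|A\|\quad\text{if }\operatorname{rank}A\le r. \tag{2}
$$
Steps 1–3 assume (2). Write $E(\mathcal S,u)$ for the logarithm of the size of a smallest $u$-net of $\mathcal S$ in $\|\cdot\|_*$. All radii below are at least $c/M$. Requiring the centres to lie in $\mathcal S$ costs only a factor of two in the radius.

*Step 1: one ridge function.* Replace $W$ by a member $\widetilde W$ of a net of precision $u/(3\sqrt dR)$. This net has logarithmic size $\lesssim d$. By (2), fewer than $d$ of the points $\widetilde W^Tx_m$ lie outside the ball of radius $\sqrt rR$. For $u\le1$, the points therefore form at most $d+(CR/u)^r$ groups of diameter at most $u/3$. Record one value of $g$ in each group, to precision $u/3$. This gives
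$$
E(\mathcal C_0,u)\lesssim d+u^{-r}. \tag{3}
$$
For $u>1$ the bound is trivial.

*Step 2: averages of small differences.* Let $\mathcal D_\eta=\{F-F':F,F'\in\mathcal C_0,\ \|F-F'\|_*\le\eta\}$. We claim that, for $t\le\eta\le\sqrt rR$,
$$
E(\operatorname{conv}\mathcal D_\eta,t)\lesssim(\eta/t)^2(d+\eta^{-r})+t^{-r}. \tag{4}
$$
Take nets of $\mathcal D_\eta$ at radii $u_j=2^{-j}\eta$, $0\le j\le J$, where $t/2<u_J\le t$ and the first net is $\{0\}$. Let $\mathcal E_j$ consist of those differences between members of nets $j$ and $j-1$ that have seminorm at most $3u_j$. By (3), $\log|\mathcal E_j|\lesssim d+u_j^{-r}$. By telescoping, every member of $\operatorname{conv}\mathcal D_\eta$ lies within $t$ of $\sum_{j=1}^J\operatorname{conv}\mathcal E_j$.

For functions $Y_i$ and independent random signs $\sigma_i$, the quantity
$$
\max_m\ \Big|\sum_i\sigma_iY_i(x_m)\Big|\Big/\Big(\sum_iY_i(x_m)^2\Big)^{1/2}
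$$
has mean at most $\sqrt{2\log4M}$, with $0/0$ read as $0$. Hence
$$
\mathbb E\Big\|\sum_i\sigma_iY_i\Big\|_*\le\sqrt{2\log4M}\,\Big(\sum_i\|Y_i\|_*^2\Big)^{1/2}.
$$
Sample from a convex combination and symmetrise. It follows that each member of $\operatorname{conv}\mathcal E_j$ lies within $t/J$ of an average of $n_j=\lceil CJ^2(u_j/t)^2\log4M\rceil$ members of $\mathcal E_j$. Sums of such averages form a $2t$-net of logarithmic size
$$
\sum_jn_j\log|\mathcal E_j|\lesssim\sum_j(u_j/t)^2(d+u_j^{-r}).
$$
Since $u^{2-r}$ is monotone, (4) follows.

*Step 3: qois.* As $\mathcal C_2\subset\operatorname{conv}\mathcal D_1$ on the sample, (4) gives $E(\mathcal C_2,t)\lesssim H_2(t)$.

For $\mathcal C_\theta$, split the domain into at most $Ct^{-\theta}$ cells $Q_i$ of diameter at most $\eta_0=t^{1-\theta/2}$. Put $\omega_i=\int_{Q_i}|\omega|$ and discard cells with $\omega_i=0$. Let $P_i$ be the projector at one point of $Q_i$. The function
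$$
F_i(x)=\omega_i^{-1}\int_{Q_i}\omega(s)f(P_ix,s)\,ds
$$
belongs to $\mathcal C_0$. Approximate it by a member $\widetilde F_i\in\mathcal C_0$ of an $\eta_0$-net. For $s\in Q_i$,
$$
|f(x,s)-f(P_ix,s)|\le|P_s(I-P_i)x|,\qquad\|P_s(I-P_i)\|\le\eta_0.
$$
By (2), $h-\sum_i\omega_i\widetilde F_i\in2\operatorname{conv}\mathcal D_\eta$ with $\eta=\sqrt rR\eta_0$. Since $(\eta_0/t)^2=t^{-\theta}$, (3) and (4) give
$$
E(\mathcal C_\theta,t)\lesssim t^{-\theta}(d+\eta_0^{-r})+t^{-r}\lesssim H_\theta(t).
$$
Here $t^{-\theta}\eta_0^{-r}$ equals $t^{-1-\theta/2}$ if $r=1$, and is at most $t^{-r}$ if $r\ge2$.

*Step 4: the second sample.* Fix a dyadic $t\in[1/M,1]$. Under (2), the differences $e=F-F'$ have a $t$-net of logarithmic size at most some deterministic $E_t\lesssim H_\vartheta(t)$. Put $q=C(E_t+d+\log M)$. Call $e$ *bad* if $|e|<t$ on the first $M$ points and $\rho(|e|>3t)>2q/M$.

If a bad $e$ exists, Chebyshev's inequality shows that, with conditional probability at least $1/2$, it exceeds $3t$ in modulus at $q$ or more of the other points. Let $\widetilde e$ be its approximant in the net. The set $I=\{m:|\widetilde e(x_m)|>2t\}$ then has at least $q-d\ge\max(4d,q/2)$ elements, and fewer than $d$ of them are in the first half.

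Condition on the unordered sample, which determines the net. By Hoeffding's inequality for sampling without replacement, each such $I$ splits this unevenly with probability at most $e^{-|I|/8}$. A bad $e$ therefore exists with probability at most
$$
2\big((2M)^{-2}+e^{E_t-q/16}\big)\le M^{-2}.
$$
A union bound over dyadic $t$ completes the proof. ∎

## Appendix B. Proof of Theorem 2.1

We use the following consequence of the Cauchy–Schwarz inequality:
$$
\mathbb E|\Phi(x+v)|\le e^{|v|^2/2}\|\Phi\|_2. \tag{5}
$$

*Upper bound.* Let $F=f(\cdot,s)$ have projector $P$, and let its fit $\widehat F$ have projector $\widehat P$. By Lemma A.1, with probability at least $7/8$, the set $A=\{|F-\widehat F|>\varepsilon\}$ has measure at most $(\kappa/(4e^2))^2$ for all $s$ simultaneously. Assume this event.

Put $\tau=\|P(I-\widehat P)\|$. If $\tau>0$, let $n=\lceil1/\tau\rceil$. There are a unit vector $a\in\operatorname{ran}(P)$ and a vector $b\perp\operatorname{ran}(\widehat P)$ with $|b|\le1$ and $Pb=a/n$. For $v=ja/n$, $0\le j<n$,
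$$
F(x+v+a/n)-F(x+v)=F(x+v+b)-F(x+v).
$$
This increment is always at most $1/n$ in modulus. Since $\widehat F$ is constant along $b$, it is at most $2\varepsilon$ unless $x+v$ or $x+v+b$ lies in $A$. By (5), that exception has probability at most $\kappa/2$. Summing over $j$ and using (A3) gives $\kappa\le2\varepsilon n+\kappa/2$. Hence $\tau\le8\varepsilon/\kappa$.

For the point $y_m$ chosen in step 4,
$$
|F(x)-F(y_m)|\le\min\{2,|\widehat P(x-y_m)|\}+|P(I-\widehat P)(x-y_m)|.
$$
We have $|\widehat Px|\le R$ except with probability $\varepsilon^2$. For such $x$, each new design point has projection within $\varepsilon$ of $\widehat Px$ with probability at least $c(\varepsilon/R)^r$. The first term therefore has mean square at most $C\varepsilon^2$.

The index $m$ depends only on projections onto $\operatorname{ran}(\widehat P)$, which are independent of the complementary projections. The second term thus has mean square at most $r\tau^2(1+R^2)$. Integrating over $s$ and applying Markov's inequality gives $\|h-\widehat h\|_2\le CR\varepsilon$ with overall probability at least $3/4$. Reducing $\varepsilon$ by a logarithmic factor proves the upper bound.

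For the lower bounds we need a supply of admissible functions. Write $x=(u,y)\in\mathbb R^r\times\mathbb R^{d-r}$. For $b\in\mathbb R^{d-r}$, let $S(b)$ be the span of $(e_1,b),(e_2,0),\dots,(e_r,0)$. The distance between the projectors onto $S(b)$ and $S(b')$ is the sine of the angle between $(1,b)$ and $(1,b')$, which is at most $|b-b'|$. Put
$$
\psi_{b,\varphi}(x)=\frac1{4r}\Big(\sin(u_1+b^Ty+\varphi)+\sum_{i=2}^r\sin(u_i+\varphi)\Big).
$$

**Lemma B.1.** *There is $\kappa_0=\kappa_0(r)\in(0,1/2]$ with the following property. Let $|b|\le1$, and let $G$ be a ridge function over $S(b)$ whose supremum norm and Lipschitz constant are at most $\kappa_0$. Then $\psi_{b,\varphi}+G$ satisfies (A1), and (A3) with $\kappa=\kappa_0$.*

*Proof.* The supremum norm and Lipschitz constant of $\psi_{b,\varphi}$ are below $1/2$, which gives (A1).

The arguments of the $r$ sines are independent normal variables of variance at least one. The cosine of any such variable has variance at least $(1-e^{-1})^2/2$. A unit shift in $S(b)$ moves the arguments by amounts $\tau_i$ with $1\le\sum\tau_i^2\le2$. Since $\sin(z+\tau)-\sin z=2\sin(\tau/2)\cos(z+\tau/2)$, the increment of $\psi_{b,\varphi}$ has variance at least $c(r)$. It is bounded by one, so its mean modulus is also at least $c(r)$. Take $\kappa_0=c(r)/2$. ∎

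*Lower bound.* Take $\omega\equiv1$ and fields independent of $s$. In each argument we fix the method's random seed and average over the field.

Split $[0,1]^r$ into $n^r$ cubes, where $n=\lfloor c/\varepsilon\rfloor$. On each cube add to $\psi_{0,0}$ the function $\pm\kappa_0\operatorname{dist}(u,\text{boundary of the cube})$, with independent signs. Suppose $M\le n^r/2$. Reversing the signs of all cubes whose interiors were not visited preserves the observations. It changes $h$ by at least $c/n$ on a set of measure at least $c$. No output is within $\varepsilon$ of both qois, so the average success probability is at most $1/2$. Thus $M_{\rm emb}\ge c\varepsilon^{-r}$.

Next take $f=\psi_{b,0}$ with $b\sim N(0,I/(16(d-r)))$. This field is admissible with probability at least $15/16$. Reveal $b^Ty_m$ at each evaluation, and suppose $M\le(d-r)/2$. Given these values, $b=b_0+b_1$, where $b_0$ is known and $b_1\perp b_0$ is a centred Gaussian vector on a subspace of dimension at least $(d-r)/2$. For $d\ge C$ we have $|b_1|\ge1/8$ with probability at least $15/16$.

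The equally likely vectors $b_0\pm b_1$ give qois differing by
$$
(2r)^{-1}\cos(u_1+b_0^Ty)\sin(b_1^Ty).
$$
When $|b_1|\ge1/8$, this has $L^p$ norm at least $c$. The average success probability is therefore at most $9/16<\frac34\cdot\frac{15}{16}$. Thus $M_{\rm emb}\ge cd$. ∎

## Appendix C. Proof of Theorem 3.1

The term $\varepsilon^{-r}$ follows from Theorem 2.1, because $M_{\rm dir}\ge M_{\rm emb}$. For the other terms we first construct the perturbation, then a large family of qois, and finally the fields.

### C.1 Frequencies that control every design

For positive integers $q,B$, let $\mathcal L=q^{-1}\mathbb Z^d\cap[-B,B]^d$.

**Lemma C.1.** *Let $M\ge1$ and $J=M^3$. There are $N\le(2MdqB)^C$ pairs $(j_i,\xi_i)$, with $j_i\in\{1,\dots,J\}$ and $|\xi_i|_\infty\le(d+1)B$, that have the following property. For every $\zeta\in\mathbb R^d$ and every sum $T(w)=\sum_{m=1}^Mc_me^{\mathrm iw^Tx_m}$ with $c_m\in\mathbb C$ and $x_m\in\mathbb R^d$,*
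$$
\max_{w\in\mathcal L}|T(w)|\le e^2J\max_{i\le N}|T(\nu_i)|,\qquad\nu_i=j_i(\zeta+\xi_i).
$$

The first step below is a power-sum inequality of Turán type, a form of which is used by Chen et al. [15] for Fourier-sparse signals. We also use two standard results.

- If membership of each point in a set is decided by one polynomial inequality of degree at most $\Delta$ in $k$ real parameters, the resulting family has VC dimension at most $2k\log_2(8e\Delta)$ [16].
- For a family of VC dimension at most $v$ on a finite set, and $0<\alpha<1$, some $O((v/\alpha)\log(2v/\alpha))$ points meet every member of relative size at least $\alpha$ [17].

*Proof.* Put $\varrho=1-1/M$ and $\Phi(z)=(1-z)\sum_{l=0}^{M^2-1}(\varrho z)^l$. On the unit circle,
$$
|1-\varrho z|^2=(1-\varrho)^2+\varrho|1-z|^2\ge\tfrac14(1+\varrho)^2|1-z|^2.
$$
Hence $|\Phi(z)|\le2(1+\varrho^{M^2})/(1+\varrho)\le(1+1/M)^2$ there.

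Given $v\in\mathbb R^d$, let $Q(z)=\prod_m\Phi(ze^{-\mathrm iv^Tx_m})=\sum_{j=0}^JQ_jz^j$. Then $Q_0=1$ and $|Q_j|\le e^2$. Since $Q$ vanishes at each $e^{\mathrm iv^Tx_m}$, we have $\sum_jQ_jT(w+jv)=0$. Therefore
$$
|T(w)|\le e^2J\max_{1\le j\le J}|T(w+jv)|\qquad\text{for all }w,v. \tag{6}
$$

Put $q'=q\,J!$. Let $\Xi_0$ and $\Xi$ be the points of $\mathbb Z^d/q'$ with supremum norm at most $dB$ and $(d+1)B$ respectively. Then $|\Xi|\le(1+1/d)^d|\Xi_0|\le e|\Xi_0|$.

Fix $w\in\mathcal L$. For each $\xi\in\Xi_0$, apply (6) with $v=\zeta+\xi$ and choose a maximising $j$. We have $w+jv=j(\zeta+\xi+w/j)$ and $\xi+w/j\in\Xi$. The map $\xi\mapsto(j,\xi+w/j)$ is injective. Thus the set
$$
\big\{(j,\xi)\in\{1,\dots,J\}\times\Xi:\ |T(j(\zeta+\xi))|^2\ge\tau\big\},\qquad\tau=\frac{|T(w)|^2}{e^4J^2}, \tag{7}
$$
has relative size at least $1/(eJ)$.

Take as parameters $\tau$ and the real and imaginary parts of $c_m$, $e^{\mathrm i\zeta^Tx_m}$ and $e^{\mathrm ix_{m,l}/q'}$ for $l\le d$. There are $2M(d+2)+1$ of them. Write negative powers as powers of conjugates. For fixed $(j,\xi)$, the condition in (7) is then a polynomial inequality of degree at most $2(1+J+Jq'd(d+1)B)$.

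Since $\log J!\le J^2$, the family of all sets (7) has VC dimension at most $(2MdqB)^C$. One collection of polynomially many pairs therefore meets all of them. ∎

**Lemma C.2.** *Take $\nu_1,\dots,\nu_N$ from Lemma C.1 and set*
$$
\phi(x)=(\cos\nu_i^Tx,\ \sin\nu_i^Tx)_{i\le N},\qquad\mu(x)=\delta\,\gamma^T\phi(x),
$$
*where $\delta>0$ and $\gamma\sim N(0,I_{2N})$. For each $V$ in a finite set $\mathcal P$, let $h_V=\sum_{w\in\mathcal L}a_{V,w}\cos(w^Tx)$ with real coefficients and $\sum_w|a_{V,w}|\le1$. Let $V$ be uniform and independent of $\gamma$. Any method making $M$ adaptive evaluations of $h_V+\mu$ identifies $V$ with probability at most $(1+S)^M/|\mathcal P|$, where $S=e^2M^3/\delta$.*

*Proof.* For any $M$ points and real $c_m$, Lemma C.1 gives
$$
\Big|\sum_mc_mh_V(x_m)\Big|\le e^2J\,\Big|\sum_mc_m\phi(x_m)\Big|. \tag{8}
$$
Fix the method's seed, and let $Y_m$ be its $m$th observation. Write $\phi(x_m)=\sum_{l<m}c_l\phi(x_l)+\pi_m$, with $\pi_m$ orthogonal to the earlier vectors $\phi(x_l)$.

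If $\pi_m=0$, then (8) gives $Y_m=\sum_{l<m}c_lY_l$. In this case let $Z_m$ be an independent standard normal variable. Otherwise put
$$
Z_m=\frac{Y_m-\sum_{l<m}c_lY_l}{\delta|\pi_m|}
=\frac{h_V(x_m)-\sum_{l<m}c_lh_V(x_l)}{\delta|\pi_m|}+\frac{\gamma^T\pi_m}{|\pi_m|}.
$$
Given $V$ and the past, the component of $\gamma$ orthogonal to the earlier $\phi(x_l)$ is still standard normal. By (8), $Z_m$ is therefore conditionally normal with variance one and mean in $[-S,S]$.

Let $k(z)=\sup_{|a|\le S}(2\pi)^{-1/2}e^{-(z-a)^2/2}$, so that $\int k\le1+S$. For every $V$, the density of $(Z_1,\dots,Z_M)$ is at most $\prod_mk(z_m)$. The observations, and hence the output, are functions of $(Z_1,\dots,Z_M)$ that do not depend on $V$. Summing over the disjoint regions on which each $V$ is returned proves the claim. ∎

### C.2 A family of separated qois

Put
$$
\ell=\log(1/\varepsilon),\quad n=\big\lfloor c_1(\varepsilon\ell)^{-2/(K+2)}\big\rfloor,\quad D=d-r-K,
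$$
$$
\lambda=\frac1{32(K+2)},\quad\Lambda=\lceil C_1\sqrt\ell\,\rceil,\quad\beta=\frac{c_2}{\ell\,n^{3/2}}.
$$
We choose $C_1$ large, then $c_2$ small, then $c_1\le1$ small. By the Gilbert–Varshamov bound, there is a set $\mathcal V\subset\{\pm1/\lceil\sqrt D\rceil\}^D$ of at least $e^{D/8}$ vectors with mutual distances at least $1/2$.

A *label* $V$ consists of vectors $v_\alpha\in\mathcal V$ and signs $\sigma_{\alpha k}$, for $\alpha\in\{1,\dots,n\}^K$ and $n\le k<2n$. With $x=(u,y)$ as in Appendix B, define
$$
b_\alpha=\frac\lambda n(\alpha,v_\alpha),\qquad G_\alpha(x)=\beta\sum_k\sigma_{\alpha k}\cos\big(\Lambda k(u_1+b_\alpha^Ty)\big).
$$

Split $[1/8,1/4]^K$ into $n^K$ equal cells. Let $Q_\alpha$ be the cube concentric with cell $\alpha$ and of half its side. The *tent* of a cube is the distance to its complement, scaled to have maximum one. Let $\chi_\alpha$ be the tent of $Q_\alpha$, and put $a=\beta\int\chi_\alpha=c\beta n^{-K}$. In the variables $\bar x=(u_1,y)$, define
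$$
h_V=\sum_\alpha G_\alpha\int\chi_\alpha=a\sum_{\alpha,k}\sigma_{\alpha k}\cos(w_{\alpha k}^T\bar x),\qquad w_{\alpha k}=\Lambda k(1,b_\alpha).
$$
These functions satisfy the hypothesis of Lemma C.2 in dimension $d-r+1$, with $q=n\lceil\sqrt D\rceil/\lambda$ and $B=2\Lambda n$.

Call $V$ *good* if both of the following hold:

- every $G_\alpha$ is bounded by $\kappa_0/n$ and is $\kappa_0$-Lipschitz;
- $\|h_V\|_4^4\le12a^4n^{2K+2}$.

At least half of the labels are good. To see this, apply Hoeffding's inequality at $n^2$ equally spaced points of a period, and the trivial derivative bounds between them. With probability at least $3/4$, for all $\alpha$ and $z$,
$$
\Big|\sum_k\sigma_{\alpha k}\cos kz\Big|\le C\sqrt{n\ell},\qquad\Big|\sum_k\sigma_{\alpha k}k\sin kz\Big|\le Cn\sqrt{n\ell}.
$$
This gives the first condition when $c_2$ is small. The mean of $\|h_V\|_4^4$ over the signs is at most $3a^4n^{2K+2}$, so the second condition also holds with probability at least $3/4$.

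Say that two labels are *far* if $(\sigma_{\alpha k},v_\alpha)$ differs between them for at least a quarter of the pairs $(\alpha,k)$. Labels that are not far share more than three quarters of their signs and more than three quarters of their vectors. A random label thus fails to be far from a given one with probability at most
$$
\min\big\{e^{-n^{K+1}/8},\ 2^{n^K}e^{-3Dn^K/32}\big\}\le e^{-cn^K(n+d)}.
$$
A maximal family $\mathcal P$ of pairwise far good labels therefore satisfies
$$
|\mathcal P|\ge\tfrac12e^{cn^K(n+d)}. \tag{9}
$$

Distinct triples $(\alpha,k,v_\alpha)$ give frequencies $w,w'$ with $|w\pm w'|\ge\Lambda\lambda/2$. Also
$$
\mathbb E\cos(w^T\bar x)\cos(w'^T\bar x)=\tfrac12\big(e^{-|w-w'|^2/2}+e^{-|w+w'|^2/2}\big).
$$
For large $C_1$, the Gram matrix of up to $2n^{K+1}$ such cosines has diagonal entries at least $1/2$ and off-diagonal entries at most $1/(8n^{K+1})$. Its least eigenvalue is at least $1/4$.

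For distinct $V,V'\in\mathcal P$, each differing pair contributes at least $2a^2$ to the sum of the squared coefficients of $h_V-h_{V'}$. Hence
$$
\|h_V-h_{V'}\|_2^2\ge a^2n^{K+1}/8,\qquad\|h_V-h_{V'}\|_4^4\le192a^4n^{2K+2}.
$$
The Paley–Zygmund inequality now gives
$$
\|h_V-h_{V'}\|_p\ge c\,a\,n^{(K+1)/2}\ge c\,c_1^{-(K+2)/2}\varepsilon, \tag{10}
$$
with $c$ independent of $c_1$.

### C.3 The fields

Suppose that a direct method succeeds with $M$ evaluations. We may assume $M\le n^K(n+d)$, since otherwise the bound we seek already holds. Take the pairs of Lemma C.1 in the variables $\bar x$. Choose $\zeta=33N\sqrt d\,(d+1)B\,e_1$. Then each $\nu_i$ is a multiple of a vector $(1,b_i')$ with $|b_i'|\le1/(32N)$. Both $N$ and $|\nu_i|$ are at most $(d/\varepsilon)^C$.

Place $N$ cubes $Q_i'$ of side $1/(16N)$ in $[5/16,7/16]^K$, with mutual distances at least $1/(16N)$. Let $\chi_i'$ be their tents. Let $G_i'$ be the part of $\mu$ with frequency $\nu_i$, divided by $\int\chi_i'$.

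The event $|\gamma|^2\le16N$ has probability at least $7/8$. Choose $\delta=(\varepsilon/d)^C$ so that, on this event, $|\mu|\le\varepsilon$ and every $G_i'$ is bounded by $\kappa_0/N$ and is $\kappa_0$-Lipschitz.

Set $b(s)=b_\alpha$ on $Q_\alpha$, $b(s)=b_i'$ on $Q_i'$, and $b(s)=0$ where $s_1\in\{0,1/2\}$. This map is 1-Lipschitz, by three checks.

- If $|\alpha-\alpha'|_\infty=j\ge1$, the cubes $Q_\alpha,Q_{\alpha'}$ are at least $j/(16n)$ apart, while $|b_\alpha-b_{\alpha'}|\le j/(32n)$.
- We have $|b_i'-b_{i'}'|\le1/(16N)$.
- The two families of cubes and the two faces are at least $1/16$ apart from one another, and all values have norm at most $1/32$.

Extend $b$ to the half-cube $s_1\le1/2$ by Kirszbraun's theorem, and then by $b(s+e_1/2)=b(s)$. The extension is 1-Lipschitz on $[0,1]^K$, and $|b|\le1/4$. Define
$$
f(x,s)=\psi_{b(s),\,2\pi s_1}(x)+\sum_\alpha\chi_\alpha(s)G_\alpha(x)+\sum_i\chi_i'(s)G_i'(x).
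$$

At each $s$ at most one tent is non-zero, and $f(\cdot,s)$ is a ridge function over $S(b(s))$. By Lemma B.1 and the Lipschitz bound on $b$, the field is admissible whenever $V\in\mathcal P$ and $|\gamma|^2\le16N$. It is then also $C$-Lipschitz from $s$ to $L^2(\rho)$, because the slopes $Cn$ and $CN$ of the tents are offset by the bounds on $G_\alpha$ and $G_i'$.

The first term changes sign under $s\mapsto s+e_1/2$, so it integrates to zero. With $\omega\equiv1$, the qoi is exactly $h_V+\mu$.

For small $c_1$, (10) shows that an output within $\varepsilon$ of this qoi determines $V$. The method therefore identifies $V$ with probability at least $\frac78\cdot\frac34>\frac12$. Lemma C.2 and (9) give
$$
M\log(1+S)\ge cn^K(n+d)-\log4.
$$
Since $\log(1+S)\le C\log(d/\varepsilon)$, we obtain
$$
M\gtrsim n^K(n+d)\gtrsim d\varepsilon^{-\theta}+\varepsilon^{-1-\theta/2}.\qquad∎
$$

## Appendix D. Proof of Theorem 3.2

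*Part 1.* Let $\vartheta\in\{\theta,2\}$ and $h\in\mathcal C_\vartheta$. Fit $\widehat h\in\mathcal C_\vartheta$ on $M$ independent draws from $\rho$. For $\varepsilon\le t\le1$ we have $t^\vartheta H_\vartheta(t)\le2\varepsilon^\vartheta H_\vartheta(\varepsilon)$. Also $|h-\widehat h|\le2$. Lemma A.1 gives, with probability at least $1-1/M$,
$$
\|h-\widehat h\|_\vartheta^\vartheta\le\varepsilon^\vartheta+\vartheta\int_\varepsilon^2t^{\vartheta-1}\rho(|h-\widehat h|>t)\,dt\le2\varepsilon^\vartheta \tag{11}
$$
for some $M\lesssim H_\vartheta(\varepsilon)$. The case $\vartheta=\theta$ proves part 1.

For part 2 we must justify finite differences for a function that is only Lipschitz. We use the familiar principle that such a function is nearly affine at most scales. Write
$$
T_th(x)=\mathbb E_{z\sim\rho}\,h\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big).
$$

**Lemma D.1.** *For every $d$ and $\tau>0$ there is a random step $t\in(0,1]$ such that, for each bounded 1-Lipschitz $h$, the following holds with probability at least $0.99$. We have $\|h-T_th\|_2\le\tau$, and for every unit vector $v$,*
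$$
\mathbb E_x\Big|\frac{h(x+tv)-h(x)}t-v^T\nabla T_th(x)\Big|\le\tau.
$$

*Proof.* Choose $t_1$ small, and put $t_{j+1}=t_j^4$ and $h_j=T_{t_j}h$. Let $h^{(k)}$ be the Hermite component of $h$ of degree $k$. Then
$$
\sum_j\|\nabla h_{j+1}-\nabla h_j\|_2^2=\sum_kk\|h^{(k)}\|_2^2\sum_j\big(e^{-kt_{j+1}}-e^{-kt_j}\big)^2\le\|\nabla h\|_2^2\le1.
$$
Take $t=t_j$ with $j$ uniform in $\{1,\dots,J\}$. With probability at least $0.99$, $\|\nabla h_{j+1}-\nabla h_j\|_2\le10/\sqrt J$.

We have $|T_th(x)-h(x)|\le t|x|+\sqrt{2td}$. Replacing $h$ by $h_{j+1}$ therefore changes the difference quotient by at most $C\sqrt d\,t_j$ in mean. The new quotient is the average of $v^T\nabla h_{j+1}$ over a segment of length $t_j$. By (5), replacing $\nabla h_{j+1}$ by $\nabla h_j$ costs at most $C/\sqrt J$ in mean.

Gaussian integration by parts shows that $\nabla h_j$ is $(2t_j)^{-1/2}$-Lipschitz. Its average over the segment thus differs from $\nabla h_j(x)$ by at most $\sqrt{t_j}$. Take $t_1$ small and $J$ large. ∎

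*Part 2.* Put $\widetilde h=T_th$ and $\Sigma=\int|\omega(s)|P_s\,ds$. By (A1) and the Cauchy–Schwarz inequality, $|h(x+v)-h(x)|\le(v^T\Sigma v)^{1/2}$. The same holds for $\widetilde h$, so
$$
|v^T\nabla\widetilde h(x)|\le(v^T\Sigma v)^{1/2}\le|v|\qquad\text{for all }x,v. \tag{12}
$$

Split the domain into at most $C\varepsilon^{-\theta}$ cells of diameter at most $\varepsilon^{1-\theta/2}$, and take one ridge subspace from each. By (A2), the compression of $\Sigma$ to the orthogonal complement of their span has trace at most $r\varepsilon^{2-\theta}$. By interlacing, $\Sigma$ has at most $n_0=C\varepsilon^{-\theta}$ eigenvalues above $\varepsilon^2$.

Algorithm 2 makes at most $C\varepsilon^{-2-\theta}\log^2(1/\varepsilon)$ trials. In each, $x$ is independent of the direction $v=(I-\Pi)z$. Difference quotients are taken along unit vectors and rescaled. With probability at least $0.9$, all of the following hold.

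1. Every estimate of $v^T\nabla\widetilde h(x)$ or $\nabla\widetilde h(x)$ has error at most $\varepsilon$. This follows from Lemma D.1 with $\tau$ small enough, by Markov's inequality and a union bound over all $d+1$ possible quotients in every trial.
2. In every trial, $|v^T\nabla\widetilde h(x)|\le R\,|(I-\Pi)\nabla\widetilde h(x)|$. This is a Gaussian tail bound in $z$.
3. The algorithm does not stop for lack of hits at any $\Pi$ with $\rho\big(|(I-\Pi)\nabla\widetilde h|>14R\varepsilon\big)>\varepsilon^2$. For such a $\Pi$, each trial has $|v^T\nabla\widetilde h(x)|>7R\varepsilon$ with probability at least $\varepsilon^2/2$, and by item 1 this is a hit. A union bound over the successive projectors applies.

We bound the number of hits by a determinant argument, as in the analysis of greedy reduced bases [18]. By items 1 and 2, each added vector lies at distance more than $4\varepsilon$ from the span of its predecessors. By (12) and item 1, it lies in the image of the unit ball under $(2\Sigma+2\varepsilon^2I)^{1/2}$. This matrix has all singular values at most $2$, and all but $n_0$ of them at most $2\varepsilon$. The volume spanned by $k\ge n_0$ added vectors therefore satisfies
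$$
(4\varepsilon)^k\le\text{volume}\le2^k\varepsilon^{k-n_0}.
$$
Thus $k\le n_0\log_2(1/\varepsilon)$, and the cap on hits is not reached. Steps 2–4 cost $\lesssim d\varepsilon^{-\theta}+\varepsilon^{-2-\theta}$ evaluations.

By item 3 and (12), the final projector satisfies $\mathbb E|(I-\Pi)\nabla\widetilde h|^2\le CR^2\varepsilon^2$. For independent $x,y\sim\rho$, the Gaussian Poincaré inequality in the discarded variables gives
$$
\mathbb E\big|\widetilde h(x)-\widetilde h(\Pi x+(I-\Pi)y)\big|^2\le2\,\mathbb E|(I-\Pi)\nabla\widetilde h|^2\le CR^2\varepsilon^2.
$$
The bound $CR^2\varepsilon^2$ holds for $h$ as well, since $\|h-\widetilde h\|_2\le\tau\le\varepsilon$. With probability at least $0.99$ over $y$, the function fitted in step 5 is therefore within $CR\varepsilon$ of $h$ in $L^2$.

That function belongs to $\mathcal C_2$ on a space of dimension $\lesssim\varepsilon^{-\theta}$. By (11) with $\vartheta=2$, it is recovered to error $C\varepsilon$, with probability at least $0.99$, from $\lesssim\varepsilon^{-2-\theta}+\varepsilon^{-r}$ further evaluations. The total failure probability is below $1/4$. Reducing $\varepsilon$ by a logarithmic factor completes the proof. ∎

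## References

[1] C. Y. Wong, P. Seshadri, G. T. Parks, M. Girolami, Embedded ridge approximations, Comput. Methods Appl. Mech. Engrg. 372 (2020). arXiv:1907.07037.

[2] A. Scillitoe, P. Seshadri, C. Y. Wong, A. Duncan, Polynomial ridge flowfield estimation, Phys. Fluids 33 (2021). arXiv:2107.07547.

[3] M. Fornasier, K. Schnass, J. Vybíral, Learning functions of few arbitrary linear parameters in high dimensions, Found. Comput. Math. 12 (2012).

[4] H. Tyagi, V. Cevher, Learning non-parametric basis independent models from point queries via low-rank methods, Appl. Comput. Harmon. Anal. 37 (2014).

[5] S. Mayer, T. Ullrich, J. Vybíral, Entropy and sampling numbers of classes of ridge functions, Constr. Approx. 42 (2015).

[6] F. Bach, Breaking the curse of dimensionality with convex neural networks, J. Mach. Learn. Res. 18 (2017).

[7] J. M. Klusowski, A. R. Barron, Minimax lower bounds for ridge combinations including neural nets, arXiv:1702.02828.

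[8] F. Voigtlaender, $L^p$ sampling numbers for the Fourier-analytic Barron space, arXiv:2208.07605.

[9] K. Ball, A. Pajor, The entropy of convex bodies with "few" extreme points, in: Geometry of Banach Spaces, Cambridge University Press, 1990.

[10] Y. Makovoz, Random approximants and neural networks, J. Approx. Theory 85 (1996).

[11] J. W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, arXiv:2101.12365.

[12] P. G. Constantine, E. Dow, Q. Wang, Active subspace methods in theory and practice, SIAM J. Sci. Comput. 36 (2014).

[13] B. Carl, I. Kyrezi, A. Pajor, Metric entropy of convex hulls in Banach spaces, J. London Math. Soc. 60 (1999).

[14] V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971).

[15] X. Chen, D. M. Kane, E. Price, Z. Song, Fourier-sparse interpolation without a frequency gap, FOCS 2016. arXiv:1609.01361.

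[16] P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995).

[17] D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, Discrete Comput. Geom. 2 (1987).

[18] R. DeVore, G. Petrova, P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, Constr. Approx. 37 (2013).
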